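# Multi-channel Opportunistic Access in Contiguous Blocks: Optimal Throughput and the Failure of the Greedy Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user perfectly senses and accesses $k$ of $n$ independent, positively correlated two-state Markov channels in each slot. If the channels are identical and any $k$ may be chosen, the greedy policy is known to be optimal. We study the case where the chosen channels must form at most $j$ contiguous fragments. For identical channels, with $n\ge 2k$ and $j$ dividing $k$, we determine the optimal long-run gain over a fixed selection to within an absolute constant factor, for all parameter values. Our formula is asymptotically exact when the stationary law is fixed and both $n/k$ and the channel memory grow. A periodic scan-and-hold policy attains these bounds. With one fragment, the greedy policy can earn a fraction of the optimal throughput arbitrarily close to $1/k$. For one fragment and non-identical channels, we give a formula and a policy that are accurate to $o(k)$ whenever $k\gg\sqrt{\ln n\ln\ln n}$.

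## I. Introduction

Consider $n$ independent two-state Markov chains arranged along a line. In each slot a user selects $k$ of them, observes their states, and earns one unit for each that is in state 1. We require the selected set to be a union of at most $j$ intervals. This is a restless bandit problem with multiple plays in which the arms cannot be chosen separately.

The chains represent wireless channels in order of frequency, and state 1 means that a channel is usable. A radio front end covers one contiguous band, so $j$ is the number of bands that the device can aggregate.

The case $j=k$ is free selection. For identical, positively correlated channels, the greedy policy was proved optimal for $n=2$ in [2], for $k=1$ in [3], and for all $k$ by Ahmad and Liu [1]. Later work treated non-identical channels [4], [5], limits on access [6], multi-state channels [7] and sensing errors [8]; see the survey [9]. These papers retain free selection. Ahmad and Liu list that assumption as a limitation of their model and name contiguous blocks as an alternative. We know of no earlier characterization of the optimal throughput under this constraint.

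We prove three results, all for perfect sensing and long-run average reward.

- **Optimal throughput (Theorem 1).** For identical channels with $n\ge2k$ and $j\mid k$, spectrum and memory determine the gain through a single number $M$, up to a factor equal to the one-step correlation. Here $M$ is essentially the smaller of $n/k$ and the correlation time. For a fixed stationary law, the remaining factor has order $\min\{k,\sqrt{jk\ln M}\}$.
- **The greedy policy (Theorem 2).** With one fragment, the greedy policy can average about one good channel per slot while the optimal policy averages about $k$.
- **Non-identical channels (Theorem 3).** With one fragment, the optimal throughput is given, up to an explicit additive error, by convex programs with one constraint for each time scale.

Section II formulates the problem and Section III gives preliminaries. Sections IV–VI prove the three theorems. Section VII discusses related work and Section VIII concludes.

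## II. Problem Formulation

The states $X_i(t)\in\{0,1\}$, $i=1,\dots,n$, are independent stationary Markov chains. Until Section VI they share transition probabilities $0<p_{01}<p_{11}<1$. Put
$$\lambda=p_{11}-p_{01},\qquad \delta=1-\lambda,\qquad \mu=p_{01}/\delta .$$
Thus $\mu$ is the stationary probability of state 1, and $1/\delta$ is the correlation time.

In slot $t\ge1$ the user selects a set $S(t)$ of exactly $k$ channels that is a union of at most $j$ intervals. It observes their states and receives $R(t)=\sum_{i\in S(t)}X_i(t)$. A policy $\pi$ may use all past observations and independent randomization. The problem is
$$\text{(P):}\qquad J^*=\sup_\pi J^\pi,\qquad J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE^\pi R(t).$$

A fixed selection earns $k\mu$. We call $J^\pi-k\mu$ the *gain* of $\pi$, and write $G^*=J^*-k\mu$. When $j=1$, a feasible set is called a *window*.

The belief $\omega_i(t)$ is the conditional probability that $X_i(t)=1$ given the past observations. It equals $\mu+\lambda^a(x-\mu)$ if channel $i$ was last seen $a$ slots ago in state $x$, and $\mu$ if it has never been seen. A *greedy* policy selects a feasible set maximizing $\sum_{i\in S}\omega_i(t)$, with any rule for ties.

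Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

## III. Preliminaries

We construct the channels as follows. At every integer time, independently of everything else, a channel is *refreshed* with probability $\delta$. It then takes a new Bernoulli($\mu$) value; otherwise it keeps its state. The indicators and new values are its *refresh variables*. Since $S(t+1)$ does not depend on the refresh variables at time $t+1$,
$$ER(t+1)-k\mu=\lambda\,E\sum_{i\in S(t+1)}(X_i(t)-\mu).\tag{1}$$

**Lemma 1.** *Fix a policy, a set $\mathcal C$ of channels and times $s\le t$. The event that some channel of $\mathcal C$ is sensed during $[s,t]$ is independent of the refresh variables of $\mathcal C$ at times $\ge s$.*

*Proof.* Changing these variables changes no observation made before the first visit to $\mathcal C$ from time $s$ on. It therefore does not change when, or whether, that visit occurs. The event is thus a function of the other variables. ∎

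Suppose $j$ divides $k$. Let $w=k/j$ and $\sigma^2=w\mu(1-\mu)$, and let $D(a\|\mu)$ be the binary relative entropy in nats. Define
$$\gamma(\Lambda)=\max\{w(a-\mu):\ \mu\le a\le1,\ wD(a\|\mu)\le\Lambda\},$$
$$\psi(\eta)=\ln(1-\mu+\mu e^\eta)-\eta\mu .$$

**Lemma 2.** *The function $\gamma$ is nondecreasing, and for $\Lambda>0$:*

1. *$\gamma(b\Lambda)\le b\gamma(\Lambda)$ for $b\ge1$;*
2. *$\gamma(\Lambda)=\inf_{\eta>0}(w\psi(\eta)+\Lambda)/\eta$;*
3. *either $\gamma(\Lambda)=w(1-\mu)$, or $\gamma(\Lambda)\ge\max\{\sigma\sqrt\Lambda,\ \Lambda/\ln(e/\mu)\}$.*

*Proof.* Since $D$ is convex, $\gamma$ is concave with $\gamma(0)=0$. This gives part 1.

The inequality $D(a\|\mu)\ge\eta(a-\mu)-\psi(\eta)$ gives "$\le$" in part 2. If the maximizer $a$ is below 1, then $wD(a\|\mu)=\Lambda$, and equality holds at $e^\eta=a(1-\mu)/(\mu(1-a))$. If $a=1$, let $\eta\to\infty$.

For part 3, use $D(a\|\mu)\le(a-\mu)^2/(\mu(1-\mu))$ and
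$$D(a\|\mu)\le\frac{a-\mu}{1-\mu}\ln\frac1\mu\le(a-\mu)\ln\frac e\mu.\qquad∎$$

Let $B$ be Binomial($w,\mu$) and $Y=B-w\mu$. Let $\bar\Phi$ be the standard normal tail. We use the inequality of Zubkov and Serov [10]: for integers $w\mu\le b\le w$,
$$P(B\ge b)\ge\bar\Phi\big(\sqrt{2wD(b/w\|\mu)}\big).\tag{2}$$
Recall also that $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$.

## IV. The Optimal Throughput

**Theorem 1.** *Let the channels be identical, let $j$ divide $k$, and let $n\ge2k$. Put*
$$M=\min\{\lfloor n/k\rfloor,\lceil1/\delta\rceil\}\ge2,\qquad \varepsilon=\frac{\ln((2+\ln M)/\mu)}{\ln M}.$$
*Then*

*(a)* $\quad c\lambda\min\{j\gamma(\ln M),Mk\mu\}\le G^*\le C\lambda\min\{j\gamma(\ln M),Mk\mu\}$;

*(b)* $\quad(1-C\varepsilon)\,j\gamma(\ln M)\le G^*\le(1+C\varepsilon)\,j\gamma(\ln M)$.

*Both lower bounds are attained by scan-and-hold policies, defined below.*

For fixed $\mu$, the theorem has three consequences.

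1. By Lemma 2 and Pinsker's inequality, $G^*$ has order $\lambda\min\{k,\sqrt{jk\ln M}\}$, with constants depending only on $\mu$. Recovering a constant fraction of the gain of free selection therefore takes on the order of $\lceil k/\ln M\rceil$ fragments.
2. If $M\to\infty$ and $w/\ln M\to\infty$, then $G^*\sim\sqrt{2\mu(1-\mu)\,jk\ln M}$.
3. As $M\to\infty$, we have $J^*/k\to1$ if and only if $\liminf(\ln M)/w\ge\ln(1/\mu)$. Near-full throughput thus requires both spectrum and memory to be exponential in the fragment width.

The *scan-and-hold policy* has parameters $2\le N\le n/k$ and $H\ge1$. It divides the first $kN$ channels into $j$ lanes, each made of $N$ blocks of $w$ adjacent channels, and repeats the following cycle. For $N$ slots it senses the blocks of each lane in order. For the next $H$ slots it stays, in each lane, on the block that showed the most good channels. Ties are broken uniformly.

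Let $\Gamma_N$ be the expected maximum of $N$ independent copies of $Y$. Put
$$\alpha_N=\frac1N\sum_{a=0}^{N-1}\lambda^a\ \ge\ 1-\frac{(N-1)\delta}2 .$$

**Lemma 3.** *The gain of this policy is $\lambda j\Gamma_N\alpha_N\alpha_HH/(N+H)$. For every real $y$,*
$$\Gamma_N\ge y\,[1-P(Y<y)^{N-1}].\tag{3}$$

*Proof.* The scanning slots follow a fixed schedule and have zero gain. The centered counts seen in a lane are independent copies of $Y$. By symmetry, the position of the winner is uniform and independent of the maximum. A centered count $Y$ seen $a$ slots ago predicts a centered count $\lambda^aY$ now. Summing over the holding slots gives the gain.

For (3), the maximum is at least $y$ if one of the last $N-1$ copies is. Otherwise it is at least the first copy, which is independent of that event and has mean zero. ∎

For the converse, fix an integer $m\ge1$. Cut the line into *cells* of length $mw$, using a uniformly random offset independent of everything else. The end cells may be shorter. The cuts divide a feasible set into interval *pieces*. Each gap between adjacent channels is cut with probability $1/(mw)$, so the expected number of pieces is at most
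$$\bar\jmath=j(1+1/m)\le2j .$$
In particular, the expected number of cells visited in one slot is at most $\bar\jmath$.

**Lemma 4.** *Let $S$ be a random feasible set and let $\xi_1,\dots,\xi_n$ be independent, bounded and centered. Assume that $(S,\xi)$ is independent of the offset. Given the offset, suppose each cell $\mathcal C$ has an event $A_{\mathcal C}\supseteq\{S\cap\mathcal C\ne\emptyset\}$ that is independent of $(\xi_i)_{i\in\mathcal C}$. Suppose the expected number of these events that occur is at most $N\bar\jmath$.*

*(A) If $\ln Ee^{\eta\xi_i}\le\psi(\eta)$ for all $i$ and $\eta>0$, then*
$$E\sum_{i\in S}\xi_i\le(1+2/m)\,j\,\gamma\big(\ln(1+2Nm^2)\big).$$

*(B) If $E\xi_i^2\le v$ for all $i$, then*
$$E\sum_{i\in S}\xi_i\le2j\sqrt{2Nmwv}.$$

This lemma handles fragments of arbitrary position and length without a union bound over their endpoints. It is proved in the Appendix.

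*Proof of Theorem 1.* Write $\gamma=\gamma(\ln M)$, $S=S(t+1)$ and $V=E\sum_{i\in S}(X_i(t)-\mu)$. By (1), the upper bounds follow from
$$V\le(M+1)k\mu,\qquad V\le\Big(1+C\,\frac{\ln(2+\ln M)}{\ln M}\Big)j\gamma.\tag{4}$$

*First bound in (4).* If $M=\lfloor n/k\rfloor$, then $V\le n\mu\le(M+1)k\mu$.

Otherwise $M=\lceil1/\delta\rceil$. A given channel was last refreshed at time $t-a$, to the value 1, with probability $\delta\lambda^a\mu$. At most $k(a+2)$ channels are sensed during $[t-a,t+1]$. Lemma 1 gives
$$V\le\sum_{a\ge0}k(a+2)\delta\lambda^a\mu=k\mu(\lambda/\delta+2)\le(M+1)k\mu .$$

*Second bound in (4).* It is trivial if $\gamma=w(1-\mu)$. By Lemma 2 we may therefore assume $\sigma\le\gamma/\sqrt{\ln M}$. Take $m=\lceil\ln M\rceil$. For any $N\le5Mm$, Lemma 2 shows that the bound in Lemma 4(A) is at most
$$\Big(1+\frac2m\Big)\frac{\ln(11Mm^3)}{\ln M}\,j\gamma,\tag{5}$$
which has the required form.

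If $M=\lfloor n/k\rfloor$, there are at most $n/(mw)+2\le(M+1)\bar\jmath$ cells. Apply Lemma 4(A) with $\xi_i=X_i(t)-\mu$, with $N=M+1$, and with every $A_{\mathcal C}$ the sure event.

If $M=\lceil1/\delta\rceil$, put $L=4Mm$, so that $\lambda^L\le M^{-4}$. Write $X_i(t)-\mu=\sum_{r\ge0}\xi_i^{(r)}$, where
$$\xi_i^{(r)}=(X_i(t)-\mu)\,\mathbf 1\{\text{the last refresh of }i\text{ up to }t\text{ lies in }(t-(r+1)L,\ t-rL]\}.$$
For each $r$ these variables are independent and centered. Let $A_{\mathcal C}$ be the event that $\mathcal C$ is visited during $(t-(r+1)L,\,t+1]$. By Lemma 1, Lemma 4 applies to $\xi^{(r)}$ with $N=5(r+1)Mm$.

The law of $\xi_i^{(0)}$ is a mixture of zero and a centered Bernoulli($\mu$) variable. Part (A) therefore bounds the term $r=0$ by (5).

For $r\ge1$, the variance is at most $\mu(1-\mu)M^{-4r}$. Part (B) bounds the sum of these terms by
$$\sum_{r\ge1}2jm\sigma\sqrt{10(r+1)}\,M^{1/2-2r}\le Cjm\sigma M^{-3/2}\le\frac{Cj\gamma}{\ln M}.$$
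This proves (4).

*Lower bound in (a).* Take $N=H=M$. Since $(M-1)\delta\le1$, the gain is at least $\lambda j\Gamma_M/8$. It remains to show that $\Gamma_M\ge c\min\{\gamma,Mw\mu\}$.

Suppose $\gamma\ge4$. Put
$$y=\lfloor w\mu+\gamma(\tfrac12\ln M)\rfloor-w\mu\ \ge\ \gamma/2-1\ \ge\ \gamma/4 .$$
By (2), $P(Y\ge y)\ge\bar\Phi(\sqrt{\ln M})\ge c/M$. Then (3) gives $\Gamma_M\ge c\gamma$.

Suppose $\gamma<4$. The difference $Z$ of two independent copies of $Y$ has $EZ^2=2\sigma^2$ and $EZ^4\le2\sigma^2+12\sigma^4$. By Hölder's inequality,
$$\Gamma_M\ge\Gamma_2=\tfrac12E|Z|\ge\frac{\sigma^2}{\sqrt{1+6\sigma^2}}.$$
This is at least $c\gamma$ if $\sigma^2\ge1/4$. It is also at least $c\gamma$ if $\sigma^2<1/4$ and $\mu\ge1/2$, since then $\gamma\le w(1-\mu)\le2\sigma^2$.

In the remaining case $w\mu<1/2$. Taking $y=1-w\mu$ in (3) gives
$$\Gamma_M\ge\tfrac12\big(1-e^{-Mw\mu/2}\big)\ge c\min\{1,Mw\mu\},$$
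which suffices because $\gamma<4$.

*Lower bound in (b).* Gains of scan-and-hold policies are nonnegative, so we may assume that $\varepsilon$ is small. Then $M$ is large. Take
$$N=\lceil M/\ln^2M\rceil,\qquad H=\lceil M/\ln M\rceil .$$
Since $\delta\le1/(M-1)$, the gain is at least $(1-C/\ln M)j\Gamma_N$.

Put $\Lambda=\ln M-4\ln\ln M$ and $y=\lfloor w\mu+\gamma(\Lambda)\rfloor-w\mu$. If $\gamma(\Lambda)=w(1-\mu)$, then $y=\gamma(\Lambda)$. Otherwise Lemma 2 gives
$$y\ge\gamma(\Lambda)-1\ge\gamma(\Lambda)\big(1-\ln(e/\mu)/\Lambda\big).$$
Also $\gamma(\Lambda)\ge(\Lambda/\ln M)\gamma$. In both cases, then, $y\ge(1-C\varepsilon)\gamma>0$.

By (2), $(N-1)P(Y\ge y)\ge c(\ln M)^{3/2}$. Now (3) gives $\Gamma_N\ge(1-C\varepsilon)\gamma$. ∎

## V. Suboptimality of the Greedy Policy

**Theorem 2.** *Let the channels be identical, $j=1$ and $n>k\lceil1/\delta\rceil$. Every greedy policy satisfies*
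$$J^{\rm greedy}\le1+128k^3\mu\ln(e/\mu).$$
*For fixed $k$ and $\mu$, on the other hand, $J^*\to k$ as $\delta\to0$ with $n>k\lceil1/\delta\rceil$. Hence $J^{\rm greedy}/J^*$ can be made arbitrarily close to $1/k$.*

The reason is that one good channel ties the whole window to its neighborhood, and the search for better windows stops.

*Proof.* The claim about $J^*$ follows from Theorem 1(b). Put $\rho=\ln(e/\mu)$. We may assume $48k\mu\rho\le1$, since the bound otherwise exceeds $k$. Let $L=\lceil\ln(1/\mu)/\delta\rceil$, so that $\lambda^L\le\mu$ and $L\delta\le\rho$.

Call a slot *anchored* if its window contains a channel seen good in the previous $L$ slots, and *free* otherwise. In a free slot the window has total belief at most $2k\mu<1/2$. Since the policy is greedy, every channel then has belief below $1/2$.

*Step 1: free slots are rare.* In any slot, some channel has not been sensed in the previous $\lceil1/\delta\rceil$ slots, and its belief is at least $\mu/2$. The greedy window therefore contains a good channel with conditional probability at least $\mu/(2k)$.

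Let $d=\lfloor1/(2\delta)\rfloor$. With probability $\lambda^d\ge1/2$, the first good channel in that window is not refreshed in the next $d$ slots. Its belief then stays at least $1/2$, so none of those slots is free.

Free slots with this outcome are at least $d+1>1/(2\delta)$ apart. The expected number of free slots up to time $T$ is thus at most $(4k/\mu)(2\delta T+1)$.

*Step 2: few channels are visited.* Let $\nu\le kL$ be the upper limit of the time average, over $t$, of the expected number of distinct channels sensed during $(t-L,t]$. Free slots contribute at most $8k^2L\delta/\mu$ to $\nu$.

A channel sensed in an anchored slot of $(t-L,t]$ lies within distance $k-1$ of a channel seen good during $(t-2L,t]$. The latter channel is visited during $(t-3L,t]$. Moreover, it either has no refresh in $(t-3L,t-2L]$ or is refreshed to 1 in $(t-3L,t]$. This last event has probability at most $\mu+3L\delta\mu\le4\mu\rho$, and by Lemma 1 it is independent of the visit. Therefore
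$$\nu\le8k^2\rho/\mu+2k\cdot4\mu\rho\cdot3\nu\le8k^2\rho/\mu+\nu/2 ,$$
and so $\nu\le16k^2\rho/\mu$.

*Step 3: good pairs are rare.* The reward $R(t)$ is at most 1 plus the number of pairs of good channels in $S(t)$.

A channel that is good at time $t$ either has no refresh in $(t-L,t]$, or has its last refresh there and equal to 1. This event has probability at most $2\mu$, independently across channels. Apply Lemma 1 to each pair of channels at distance less than $k$. Each visited channel belongs to at most $2k$ such pairs, so
$$J^{\rm greedy}\le1+4\mu^2\cdot2k\nu\le1+128k^3\mu\rho.\qquad∎$$

## VI. Non-identical Channels

Now let $j=1$, and let each channel have its own parameters $0<p_{01}^{(i)}\le p_{11}^{(i)}<1$. Define $\mu_i$ and $\delta_i$ as before, and put $\Lambda_i=\ln(1/\delta_i)$. The refresh construction and Lemma 1 are unchanged.

For a window $I$ and $a\in[0,1]^I$, let
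$$d_a(y)=\sum_{i\in I:\ \Lambda_i\le y}D(a_i\|\mu_i).$$
Define
$$F_I(x)=\max\Big\{\sum_{i\in I}a_i:\ d_a(y)\le\min\{x,y\}\text{ for all }y\ge0\Big\},$$
$$F=\max_{1\le N\le n-k+1}\big(\text{the $N$th largest of the values }F_I(\ln N)\big).$$
Each $F_I(x)$ is a convex program with at most $k$ constraints.

**Theorem 3.** *Let $j=1$, $n\ge16$ and $\kappa=\ln k+\sqrt{\ln n\ln\ln n}$. For any such collection of channels,*
$$|J^*-F|\le C\sqrt{k\kappa}.$$
*A deterministic periodic policy achieves throughput at least $F-C\sqrt{k\kappa}$.*

The error is $o(k)$ whenever $k\gg\sqrt{\ln n\ln\ln n}$. This range includes $k$ of order $\ln n$, where the gain can be of order $k$. When $k$ is a power of $n$, the error can be as large as the gain.

**Lemma 5.** *Given $a\in[0,1]^I$ and $u\ge0$, there is $a'$ with $d_{a'}(y)\le(d_a(y)-u)^+$ for all $y$ and*
$$\sum_i a'_i\ge\sum_i a_i-\sqrt{ku/2}-1 .$$

*Proof.* Order the channels by increasing $\Lambda_i$. Replace $a_i$ by $\mu_i$ on the shortest initial segment of total divergence at least $u$, or on all of $I$ if there is none. The last replaced coordinate costs at most 1. The others cost at most $\sqrt{ku/2}$ in total, by the Pinsker and Cauchy–Schwarz inequalities. ∎

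*Proof of Theorem 3.* Write $\ell=\ln n$.

*Upper bound.* Fix a policy and a slot $t$. For integers $0\le y\le\lceil\ell\rceil$, put $L_y=\lceil2\ell e^y\rceil$.

If $\Lambda_i\le\lceil\ell\rceil$ and channel $i$ has no refresh in the $L_{\lceil\Lambda_i\rceil}$ slots ending at $t$, let $\tilde X_i$ be a new independent Bernoulli($\mu_i$) variable. Otherwise let $\tilde X_i=X_i(t)$. The $\tilde X_i$ are independent Bernoulli($\mu_i$) variables, and $P(\tilde X_i\ne X_i(t))\le n^{-2}$.

Let $p_I=P(S(t)=I)$. For $p_I>0$, let $a_i^I=E[\tilde X_i\mid S(t)=I]$. Then
$$\sum_Ip_I\sum_{i\in I}a_i^I\ge ER(t)-1 .$$
The inner sums lie in $[0,k]$. Hence the windows with $\sum_i a_i^I\ge ER(t)-2$ have total probability at least $1/(k+1)$.

Let $q_{I,y}$ be the probability that some channel of $I$ is sensed during $(t-L_y,t]$. By Lemma 1, the conditional law of $(\tilde X_i)_{i\in I,\Lambda_i\le y}$ given $S(t)=I$ has density at most $q_{I,y}/p_I$ with respect to its unconditional law. Similarly, the conditional law of all of $(\tilde X_i)_{i\in I}$ has density at most $1/p_I$. Relative entropy with respect to a product law dominates the sum over the marginals, so
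$$d_{a^I}(y)\le\ln(q_{I,y}/p_I),\qquad d_{a^I}(\infty)\le\ln(1/p_I).\tag{6}$$

We have $\sum_Iq_{I,y}\le2kL_y$. Put $b=2(k+1)(\ell+2)$, and discard every window with $q_{I,y}/p_I>2kL_yb$ for some $y$. This removes probability at most $(\ell+2)/b=1/(2(k+1))$.

The remaining windows with $\sum_i a_i^I\ge ER(t)-2$ have total probability at least $1/(2(k+1))$. Since $\sum_{N\le n}1/N\le1+\ell$, there is an $N$ such that $N$ of them have
$$p_I\ge\frac1{2(k+1)(1+\ell)N}.$$
By (6), these windows satisfy $d_{a^I}(y)\le\min\{\ln N,y\}+O(\kappa)$ for all real $y\ge0$. Lemma 5 now gives $F\ge ER(t)-O(\sqrt{k\kappa})$.

*Lower bound: choosing the windows.* Take $N$ windows with $F_I(\ln N)\ge F$, and keep at least $N/(2k)$ disjoint ones. Apply Lemma 5 to their optimizers with $u=C_0\kappa$, for a large absolute constant $C_0$. Call the resulting vectors $a^I$.

Put $\Delta=\sqrt{\ell\ln\ell}$ and $Q=\lfloor\ell/\Delta\rfloor$, so that $(Q+1)\ln\ell\le2\Delta$. Assign channel $i$ to *level* $\min\{Q,\lfloor\Lambda_i/\Delta\rfloor\}$. Let $d_{I,q}$ be the divergence of $a^I$ summed over level $q$. Then
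$$\sum_{r\le q}d_{I,r}\le\big(\min\{\ln N,(q+1)\Delta\}-C_0\kappa\big)^+.\tag{7}$$

The vector $(\lceil d_{I,q}\rceil)_{q\le Q}$ takes at most $(\ell+2)^{Q+1}$ values. Keep the windows with the most common value $(b_q)$. At least $Ne^{-O(\kappa)}$ windows remain. Call level $q$ *active* if $b_q\ge1$. On inactive levels $a_i^I=\mu_i$. If no level is active, holding one window forever suffices.

Say that $I$ *passes* level $q$ if, among its $k_{I,q}$ channels of that level, the number seen good is at least
$$\sum_{i\in I\text{ of level }q}a_i^I-\sqrt{k_{I,q}\ln\ell}.$$
Under independent Bernoulli($a_i^I$) states, Hoeffding's inequality gives this event probability at least $1-\ell^{-2}$. If $p$ is its stationary probability, data processing gives
$$d_{I,q}\ge(1-\ell^{-2})\ln(1/p)-\ln2 .$$
Since $d_{I,q}\le\ell$, it follows that $p\ge e^{-b_q-2}$.

For active $q$, let $g_q=\lceil3\ell e^{b_q+2}\rceil$. Let $N_q$ be the product of $g_r$ over the active levels $r\le q$. By (7),
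$$\ln N_q\le\min\{\ln N,(q+1)\Delta\}-C_0\kappa+O(\Delta).\tag{8}$$
For large $C_0$, we therefore have at least $N_q$ windows available at the highest active level.

*Lower bound: the policy.* For active $q$, a *level-$q$ period* begins with an ordered pool of $N_q$ windows and proceeds as follows.

1. Sense each window once.
2. Split the pool into consecutive groups of size $g_q$. Keep the first window in each group that passes level $q$, or the first window if none does.
3. With the survivors as the pool, run periods of the next lower active level until their total length is at least $k(Q+1)N_q$.

Below the lowest active level, a period is one *holding slot* on the single survivor. The policy repeats periods of the highest active level on a fixed pool.

Scanning takes at most a fraction $1/k$ of the time. Since $N_q$ at least doubles from one active level to the next, a level-$q$ period has length $H_q\le5k(Q+1)N_q$. A channel of level $q$ has $\delta_i\le e^{-q\Delta}$. So (8) gives $\delta_iH_q\le1/k$ for large $C_0$.

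Fix a holding slot. The pool at level $q$ depends only on channels of higher levels. Each group in the latest level-$q$ scan thus has no passing window with probability at most $n^{-3}$. There are at most $n$ groups over all levels. With probability at least $1-n^{-2}$, therefore, the held window passed every active level. Its total shortfall from the targets $a_i^I$ is then at most
$$\sum_q\sqrt{k_{I,q}\ln\ell}\le\sqrt{2k\Delta}.$$

The choice of the held window does not depend on refreshes of its level-$q$ channels after their latest level-$q$ scan. These refreshes affect at most one channel in expectation, over all active levels together. The choice is also independent of all inactive channels, each of which contributes its mean $\mu_i=a_i^I$.

The expected reward in a holding slot is thus at least $F-O(\sqrt{k\kappa})$. Scanning costs at most one further unit per slot. ∎

## VII. Discussion

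Restless bandits are commonly analyzed through Whittle's relaxation [11], which prices plays and treats each arm separately. The index results of [4] and the approximation algorithms of [5] follow this route. Overlapping windows share channels, so they do not form independent arms. Our converses instead use Lemma 1: a recent fluctuation can help the user only in a place that the user has recently visited.

The formula for $\gamma$ has the form of the Erdős–Rényi law [12] for the best window in a fully observed sequence. Theorem 1 shows that a similar law holds under partial observation and arbitrary adaptive control, with the number of available windows capped by the correlation time. The nested constraints in Theorem 3 resemble those of Derrida's generalized random energy model [13]. Here the hierarchy comes from the time scales: slow channels select a pool, and faster channels select within it.

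Several tools are borrowed. The random offset is the shifting technique of [14]. The reflected walk in the Appendix is a two-sided form of the cumulative sum statistic of [15]. Bounding selection bias by relative entropy, as in (6), is in the spirit of [16]. Scan-and-hold is a periodic version of the standard explore-then-commit rule.

Our upper bounds on $J^*$ hold in every slot, so they also bound finite-horizon and discounted rewards. We have not identified an exactly optimal policy, and the constants are not optimized. Negative correlation, sensing errors, and non-identical channels with several fragments are not covered.

## VIII. Conclusion

We studied opportunistic access to positively correlated channels under a contiguity constraint. For identical channels with $n\ge2k$ and $j\mid k$, we determined the optimal gain up to an absolute constant, and asymptotically exactly for fixed $\mu$ and large $M$. With a single block, the greedy policy can lose a factor approaching $k$. For a single block of non-identical channels, we obtained a formula and a hierarchical policy with an explicit additive error.

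## Appendix

*Proof of Lemma 4.* Fix $h>0$. Number the channels of a cell $1,\dots,W$, where $W\le mw$, and let $\zeta_1,\dots,\zeta_W$ be independent bounded increments. Define a walk confined to $[0,h]$ by $x_0=0$ and
$$u_i=(x_{i-1}+\zeta_i-h)^+,\qquad l_i=(-x_{i-1}-\zeta_i)^+,\qquad x_i=x_{i-1}+\zeta_i+l_i-u_i .$$
Put $U_{\mathcal C}=\sum_iu_i$.

On any interval $I$ in the cell, $\sum_{i\in I}\zeta_i\le h+\sum_{i\in I}u_i$. The pieces of $S$ are disjoint, so
$$\sum_{i\in S}\zeta_i\le h\cdot\#\{\text{pieces}\}+\sum_{\mathcal C}\mathbf 1_{A_{\mathcal C}}U_{\mathcal C}.$$
In both cases below, $\zeta_i$ is a function of $\xi_i$. Hence $U_{\mathcal C}$ is independent of $A_{\mathcal C}$ given the offset. If $EU_{\mathcal C}\le\bar U$ for every possible cell, then
$$E\sum_{i\in S}\zeta_i\le\bar\jmath\,(h+N\bar U).\tag{9}$$

*Case (A).* Fix $\eta>0$, write $\psi=\psi(\eta)\ge0$, and take $\zeta_i=\eta\xi_i-\psi$. Then $Ee^{\zeta_i}\le1$ and $E\zeta_i=-\psi$. Convexity of the exponential gives
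$$e^{x_i}\le e^{x_{i-1}+\zeta_i}+l_i-e^hu_i .$$
Take expectations, sum over $i$, and use $e^{x_W}\ge1=e^{x_0}$. This gives $e^hEU_{\mathcal C}\le E\sum_il_i$.

Summing the recursion for $x_i$ gives $E\sum_il_i\le h+mw\psi+EU_{\mathcal C}$. We may therefore take
$$\bar U=\frac{h+mw\psi}{e^h-1}.$$
With $h=\ln(1+2Nm^2)$, inequality (9) yields
$$\eta E\sum_{i\in S}\xi_i\le jw\psi+j\Big(1+\frac1m\Big)h+\frac{j(h+mw\psi)}{m^2}\le\Big(1+\frac2m\Big)j(w\psi+h).$$
Divide by $\eta$ and apply part 2 of Lemma 2.

*Case (B).* Take $\zeta_i=\xi_i$. Then
$$x_i^2\le(x_{i-1}+\xi_i)^2-2hu_i .$$
Taking expectations and summing gives $EU_{\mathcal C}\le mwv/(2h)$. The claim is trivial if $v=0$. Otherwise, (9) with $h=\sqrt{Nmwv/2}$ gives
$$E\sum_{i\in S}\xi_i\le\bar\jmath\sqrt{2Nmwv}\le2j\sqrt{2Nmwv}.\qquad∎$$
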